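# Total influence of malfunctioning agents in TV norm regularized decentralized optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation (TV) norm regularization limits the force that a malfunctioning agent can exert on a neighbor. This paper asks whether the regular agents can amplify that force as they pass it on. We consider smooth, strongly convex local cost functions with condition number $\kappa$ in dimension $p\ge2$, and sum the displacements that the faulty values cause at the $r$ regular agents. Consensus is not assumed. For one faulty link, the worst case of this sum over networks and costs has a phase transition at $\kappa_p=(\sqrt p+1)/(\sqrt p-1)$. It is bounded below the threshold, of order $\log r/\log\log r$ at the threshold, and of order $r^{1-1/q}$ above it, where $q\in(1,2)$ solves an explicit scalar equation. The lower bounds hold on bounded-degree networks that would be in exact consensus without the fault. On a line graph attacked at its ends, the threshold is the same but the power law becomes $\log r$. Finally, we bound the average tracking error of the dynamic subgradient method under arbitrary time-varying faults, given that the fault-free solution has bounded variation per step.

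*Keywords:* Decentralized optimization; Dynamic optimization; Robust optimization; Total variation

## 1. Introduction

Consider a network in which a set $\mathcal R$ of $r$ regular agents cooperate to track

$$\tilde x^{k*}:=\arg\min_{\tilde x\in\mathbb R^p}\ \sum_{i\in\mathcal R}f_i^k(\tilde x),\tag{1}$$

where $f_i^k$ is the local cost function of agent $i$ at time $k$. The remaining agents are malfunctioning and broadcast arbitrary values. Building on [2], Xu, Li and Ling [1] protect the regular agents with a TV norm penalty, under which a faulty message exerts only a bounded force on its receiver. The receiver then pushes its own neighbors, who push theirs. We determine how large the sum of all the resulting displacements can be. We call this sum the *total influence*.

Two kinds of bounds are available. If a flow condition ensures that the regular agents remain in consensus, then the sum of their errors is bounded independently of $r$ [1, Theorem 1]. However, [1] recommends penalty factors for which consensus is violated, and reports that the condition fails at the value used in most of its experiments. Without consensus, Peng, Li and Ling [3,4] bound the sum of the *squared* displacements, and [4] shows that this bound is optimal in order. For one faulty link it gives a total influence $O(\sqrt r)$. To the best of our knowledge, it has not been asked where the truth lies between $O(1)$ and $O(\sqrt r)$.

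The question is suggested by the line graph experiment of [1], whose performance metric is the average of the unsquared errors. Discussing decentralized gradient descent, its authors conjecture that the impact of the faulty end agents fades along a long line. For the TV formulation we prove such a decay. We also show that on other networks the decay can be slow enough for the total influence to grow polynomially.

Our methods are related to the $L^q$ theory of elliptic equations. Testing an equation against monotone functions of its solution is classical [5], and rules out amplification when $p=1$. For the structure of scalar TV problems on graphs, see [6,7]. Integrability exponents that depend on a condition number go back to Meyers [8]. Our angle condition is a finite-dimensional relative of operator angles [9], $L^q$-dissipativity [10] and $p$-ellipticity [11], and our layered networks are in the spirit of staircase laminates [12]. The proofs below do not rely on these works.

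Our contributions are the following. All concern smooth, strongly convex costs and $p\ge2$.

1. We find the exact order of the worst-case total influence for every condition number, including the critical one, when each regular agent has at most one malfunctioning neighbor (Section 3.2).
2. For a line graph attacked at its ends, we prove a decay estimate and find the exact order of the worst-case total influence (Section 3.3).
3. For the subgradient method of [1], we bound the average distance to a fault-free solution of bounded variation per step, without a consensus condition. The range of exponents in this bound is optimal, except possibly for its endpoint (Section 3.4).

## 2. Problem formulation

Let $\mathcal E$ be the set of undirected edges between regular agents. Agent $i\in\mathcal R$ has regular neighbors $\mathcal R_i$ and malfunctioning neighbors $\mathcal M_i$, and $\mathcal N_i:=\mathcal R_i\cup\mathcal M_i$. Malfunctioning agent $j$ broadcasts $z_j^k\in\mathbb R^p$. For a penalty factor $\lambda>0$, the formulation of [1] is

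$$x^{k*}:=\arg\min_{x=[x_i]}\ \sum_{i\in\mathcal R}f_i^k(x_i)+\lambda\sum_{(i,j)\in\mathcal E}\|x_i-x_j\|_1+\lambda\sum_{i\in\mathcal R}\sum_{j\in\mathcal M_i}\|x_i-z_j^k\|_1.\tag{2}$$

The associated subgradient method, with stepsize $\alpha$, is

$$x_i^k=x_i^{k-1}-\alpha\nabla f_i^k(x_i^{k-1})-\alpha\lambda\Big(\sum_{j\in\mathcal R_i}\mathrm{sign}(x_i^{k-1}-x_j^{k-1})+\sum_{j\in\mathcal M_i}\mathrm{sign}(x_i^{k-1}-z_j^{k-1})\Big).\tag{3}$$

Scalar functions act on vectors element-wise, and we take $\mathrm{sign}(0)=0$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-one vector and $e_c$ for the $c$th unit vector.

The *fault-free solution* $x^{k\circ}$ is the minimizer of (2) with the last term deleted. If it is consensual, then all its blocks equal $\tilde x^{k*}$. At a fixed time, whose index we drop, the total influence is

$$D:=\sum_{i\in\mathcal R}\|\delta_i\|,\qquad \delta_i:=x_i^*-x_i^\circ.\tag{4}$$

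When $x^\circ$ is consensual, $D/r$ is the performance metric of [1], evaluated at $x^*$.

## 3. Performance analysis

Section 3.1 states the assumptions. Sections 3.2 and 3.3 determine the total influence on general networks and on line graphs. Section 3.4 returns to the dynamic method (3).

### 3.1. Assumptions

**Assumption 1** (Local cost functions). We have $p\ge2$. Every $f_i^k$ is strongly convex with constant $\mu>0$ and has Lipschitz continuous gradients with constant $L\ge\mu$.

**Assumption 2** (Network). The graph $(\mathcal R,\mathcal E)$ is connected. At most $b$ regular agents have malfunctioning neighbors, where $1\le b\le r$, and each has at most $h\ge1$ of them.

**Assumption 3** (Bounded variation). There is $\Theta>0$ such that $\|x_i^{k\circ}-x_i^{(k-1)\circ}\|\le\Theta$ for all $i$ and $k$.

Assumption 3 is used only in Section 3.4. When the fault-free solutions are consensual, it is Assumption 5 of [1]. Define

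$$\kappa:=\frac L\mu,\qquad\theta:=\frac{\kappa-1}{\kappa+1},\qquad\kappa_p:=\frac{\sqrt p+1}{\sqrt p-1},$$

so that $\kappa=\kappa_p$ corresponds to $\theta=1/\sqrt p$. The letter $C$ denotes positive constants that depend only on $p$ and $\kappa$ and may change from line to line.

Let $\bar L:=(L+\mu)/2$. Measuring $x$ in units of $\lambda/\bar L$ and costs in units of $\lambda^2/\bar L$ gives

$$\lambda=1,\qquad\mu=1-\theta,\qquad L=1+\theta.\tag{5}$$

The stepsize then becomes $\alpha\bar L$. We use these units in Lemma 1 and in the appendices.

### 3.2. Total influence on general networks

The first lemma describes the displacements by a flow problem. Its proof is in Appendix A.

**Lemma 1.** *Consider the following conditions on vectors $\delta_i,g_i,s_i\in\mathbb R^p$ at the agents and $w_{ij}=-w_{ji}\in\mathbb R^p$ on the edges:*

$$g_i+\sum_{j\in\mathcal R_i}w_{ij}=s_i,\tag{6}$$

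$$\|g_i-\delta_i\|\le\theta\|\delta_i\|,\tag{7}$$

$$|w_{ij,c}|\le2,\qquad w_{ij,c}(\delta_{i,c}-\delta_{j,c})\ge0,\qquad c=1,\dots,p.\tag{8}$$

*(i) Under Assumption 1 and (5), the displacements in (4) satisfy (6)–(8) for some $g,w,s$ with $\|s_i\|_\infty\le|\mathcal M_i|$.*

*(ii) Conversely, let (6)–(8) hold with $s_i=|\mathcal M_i|\mathbf 1$ and $\|\delta_i\|_\infty\le1$. Then there are quadratic costs satisfying Assumption 1 and (5) for which $\tilde x^*=0$, $x^\circ=0$, and $x^*=\delta$ whenever all entries of the faulty values are at least $1$.*

Thus the fault injects a force $s_i$, agent $i$ absorbs $g_i$, and in each coordinate the remainder flows toward equal or smaller displacements. Amplification is possible because $g_i$ can have negative entries while $\delta_i$ is positive.

Condition (7) limits the angle between $g_i$ and $\delta_i$. We compare this with the angle between a vector and its element-wise power. For $1\le t\le2$, define

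$$\Gamma_p(t):=\inf_{0<\rho<1}\ \frac{1+(p-1)\rho^t}{\sqrt{\big(1+(p-1)\rho^2\big)\big(1+(p-1)\rho^{2t-2}\big)}},\tag{9}$$

and for $\tau>0$ let $\phi_{t,\tau}(a):=a\max\{|a|,\tau\}^{t-2}$. The next lemma is proved in Appendix B.

**Lemma 2.** *The function $\Gamma_p$ is continuous and strictly increasing, with $\Gamma_p(1)=1/\sqrt p$ and $\Gamma_p(2)=1$. For $1<t<2$, the infimum in (9) is attained. For all $t\in[1,2]$, $\tau>0$ and $v\in\mathbb R^p$,*

$$\langle v,\phi_{t,\tau}(v)\rangle\ge\Gamma_p(t)\,\|v\|\,\|\phi_{t,\tau}(v)\|.\tag{10}$$

When $\kappa>\kappa_p$, there is therefore a unique $q\in(1,2)$ with

$$\Gamma_p(q)=\frac{\kappa-1}{\kappa+1}.$$

For $n\ge1$, define

$$\Psi(n):=\begin{cases}1,&\kappa<\kappa_p,\\[2pt] \log(16n)/\log\log(16n),&\kappa=\kappa_p,\\[2pt] n^{1-1/q},&\kappa>\kappa_p.\end{cases}$$

Our main result consists of the following matching bounds, proved in Appendices C and D.

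**Theorem 1.** *Under Assumptions 1 and 2, for every $\lambda>0$ and all faulty values,*

$$D\le C\,\frac{\lambda h}{\mu}\,b\,\Psi(r/b).$$

**Theorem 2.** *Let $p\ge2$, $0<\mu\le L$, $\lambda>0$ and integers $1\le b\le r$ be given. There exist a connected network $(\mathcal R,\mathcal E)$ of $r$ regular agents with maximum degree at most $2p$, one malfunctioning agent attached to $b$ of them, and quadratic costs satisfying Assumption 1, such that $x_i^\circ=\tilde x^*=0$ for all $i$ and*

$$D\ge\frac1C\,\frac\lambda\mu\,b\,\Psi(r/b)$$

*whenever all entries of the faulty value are at least $\lambda/\mu$.*

**Remark 1.** Let $h=1$, and let $\varepsilon=b/r$ be the fraction of exposed agents. The squared error bounds of [3,4] give an average displacement $O(\sqrt\varepsilon)$. Its exact worst-case order is $\varepsilon$ below the threshold and $\varepsilon^{1/q}$ above it. For planar tracking, $\kappa_2=3+2\sqrt2\approx5.83$.

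By Lemma 2, $q\to2$ as $\kappa\to\infty$. The same holds as $p\to\infty$ with $\kappa>1$ fixed, since choosing $(p-1)\rho^t=1$ in (9) gives $\Gamma_p(t)\le2(p-1)^{1/2-1/t}$.

Theorem 2 does not need a clever adversary. An agent stuck at a large constant suffices, because the regular agents do the amplifying. The first example below illustrates the mechanism. The second shows that Theorem 1 depends on the choice of the $\ell_1$ penalty.

**Example 1.** Let $p=2$ and consider an agent with Hessian

$$H=\begin{pmatrix}2&-5\\-5&14\end{pmatrix},\qquad H\begin{pmatrix}4\\1\end{pmatrix}=\begin{pmatrix}3\\-6\end{pmatrix}.$$

The condition number is about $83$. When displaced by $(4,1)$, the agent absorbs a force $3$ in the first coordinate and emits a force $6$ in the second.

Give it eight children whose Hessian is $H$ with the coordinates exchanged. A child displaced by $(1/4,1)$ agrees with its parent in the second coordinate and absorbs $3/4$ there, so the eight children absorb exactly $6$. Each child emits $3/2$ in the first coordinate, and the pattern repeats at one quarter of the scale. Each generation has eight times as many agents as the preceding one and twice the total displacement, which corresponds to growth of order $r^{1/3}$.

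**Example 2.** Replace $\|\cdot\|_1$ in (2) by the Euclidean norm, an option considered in [3,13]. Let $p=2$ and $\lambda=\mu=L=1$. Take a star with center $0$ and an even number $n$ of leaves. With $\eta:=1/(16\sqrt n)$, set

$$\delta_0=(1/4,0),\qquad\delta_j=(8\eta^2,(-1)^j\eta),\qquad u_j=\frac{\delta_0-\delta_j}{\|\delta_0-\delta_j\|},\qquad u_j^\circ=u_j-\delta_j.$$

We have $\|\delta_j\|^2\le5\eta^2/4$, $\langle\delta_j,\delta_0-\delta_j\rangle\ge3\eta^2/4$ and $\|\delta_0-\delta_j\|\le1$. Hence $\|u_j^\circ\|\le1$. For the costs $f_j(x)=\|x+u_j^\circ\|^2/2$ and $f_0(x)=\|x-\sum_ju_j^\circ\|^2/2$, the edge subgradients $u_j^\circ$ certify that $x^\circ=0$.

Let one malfunctioning agent send $\delta_0$ to the center. At $x=\delta$, the edge subgradients $u_j$ balance every leaf. The residual at the center is $\delta_0+\sum_j\delta_j=(9/32,0)$, which a subgradient of the faulty term cancels. Thus $x^*=\delta$ and $D\ge\sqrt n/16$, although $\kappa=1$.

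### 3.3. Total influence on line graphs

On a line, all the force must cross single edges, whose capacity is bounded by (8). This restricts amplification but does not remove it. The proof is in Appendix E.

**Theorem 3.** *Let Assumption 1 hold. Suppose that the regular agents form the line $1,\dots,r$, with $r\ge2$, and that only agents $1$ and $r$ may have a malfunctioning neighbor, at most one each. Then for all faulty values and integers $d\ge1$,*

$$\sum_{d<i\le r-d}\|x_i^*-x_i^\circ\|^2\le\frac{16p\lambda^2}{\mu^2d}.\tag{11}$$

*Up to factors depending only on $p$ and $\kappa$, the supremum of $D$ over all such instances is $(\lambda/\mu)\Psi(r)$ if $\kappa\le\kappa_p$, and $(\lambda/\mu)\log r$ if $\kappa>\kappa_p$.*

### 3.4. Tracking performance

We now let the costs and the faulty values vary with time. The proof of the following theorem is in Appendix F.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and let $0<\alpha\le1/L$. Let $t\in[1,2]$ satisfy $\Gamma_p(t)>\theta$. Then for every initialization and every sequence of faulty values, the iterates (3) satisfy*

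$$\limsup_{k\to\infty}\frac1r\sum_{i\in\mathcal R}\|x_i^k-x_i^{k\circ}\|\le C_t\left[\frac\lambda\mu\Big(\frac1r\sum_{i\in\mathcal R}|\mathcal M_i|^t\Big)^{1/t}+\frac\Theta{\alpha\mu}+\lambda\sqrt{\frac\alpha\mu}\Big(\frac1r\sum_{i\in\mathcal R}|\mathcal N_i|^2\Big)^{1/2}\right],\tag{12}$$

*where $C_t$ depends only on $p$, $\kappa$ and $t$. No such constant exists if $\kappa>\kappa_p$ and $1\le t<q$, or if $\kappa=\kappa_p$ and $t=1$.*

The three terms come from the faults, the variation of the solution and the constant stepsize. The choice $t=2$ gives the dependence on $\sum_i|\mathcal M_i|^2$ found in [3,4]. Some $t<2$ is always admissible, and $t=1$ is admissible when $\kappa<\kappa_p$. In that case the fault term has the order obtained in [1] under consensus, on every network and for every $\lambda$.

## 4. Conclusion

For smooth, strongly convex costs in dimension $p\ge2$, the total influence of one faulty link is bounded uniformly over networks exactly when $\kappa<(\sqrt p+1)/(\sqrt p-1)$. At and above this threshold we have determined its worst-case growth, both on general networks and on line graphs attacked at their ends.

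Two questions remain open. Theorem 4 does not decide the endpoint $t=q$. Also, in our extremal instances some fault-free edge subgradients lie on the boundary of $[-1,1]$. We do not know how the exponent changes when $\lambda$ exceeds the fault-free consensus threshold by a prescribed factor.

## Appendix A. Proof of Lemma 1

**Proof.** The optimality conditions of $x^*$ and $x^\circ$ are

$$\nabla f_i(x_i^*)+\sum_{j\in\mathcal R_i}u_{ij}=s_i,\qquad\nabla f_i(x_i^\circ)+\sum_{j\in\mathcal R_i}u_{ij}^\circ=0.\tag{A.1}$$

Here $u_{ij}=-u_{ji}$ and $u_{ij}^\circ=-u_{ji}^\circ$ are subgradients of $\|\cdot\|_1$ at $x_i^*-x_j^*$ and $x_i^\circ-x_j^\circ$. The vector $-s_i$ is a sum of subgradients at $x_i^*-z_j$ over $j\in\mathcal M_i$. These conditions are necessary and sufficient, and the minimizers are unique.

(i) Set $g_i:=\nabla f_i(x_i^*)-\nabla f_i(x_i^\circ)$ and $w_{ij}:=u_{ij}-u_{ij}^\circ$. Subtraction gives (6). The subdifferential of $|\cdot|$ is monotone and contained in $[-1,1]$, which gives (8). The function $f_i-\frac\mu2\|\cdot\|^2$ is convex with $2\theta$-Lipschitz gradient. Cocoercivity yields $\|g_i-\mu\delta_i\|^2\le2\theta\langle g_i-\mu\delta_i,\delta_i\rangle$, and completing the square gives (7).

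(ii) By (7), there is a symmetric matrix $P_i$ of norm at most $\theta$ with $P_i\delta_i=g_i-\delta_i$. Indeed, a multiple of a reflection or of the identity will do. Set $u_{ij,c}:=\mathrm{sign}(\delta_{i,c}-\delta_{j,c})$ when this is nonzero, and $u_{ij,c}:=w_{ij,c}/2$ otherwise. By (8), the entries of $u_{ij}$ and of $u_{ij}^\circ:=u_{ij}-w_{ij}$ lie in $[-1,1]$. Define

$$f_i(x):=\tfrac12x^T(I+P_i)x-\Big\langle\sum_{j\in\mathcal R_i}u_{ij}^\circ,x\Big\rangle.$$

Since $-\mathbf 1$ is a subgradient of $\|\cdot\|_1$ at $\delta_i-z_j$, (A.1) holds with $x^*=\delta$ and $x^\circ=0$. Antisymmetry gives $\sum_i\nabla f_i(0)=0$, so $\tilde x^*=0$. □

## Appendix B. Proof of Lemma 2

**Proof.** For $v\ne0$, let $S_a:=\sum_{c:\,v_c\ne0}|v_c|^a$ and $Q_t(v):=S_t/\sqrt{S_2S_{2t-2}}$. The ratio in (9) is $Q_t(1,\rho,\dots,\rho)$. We first show that

$$\inf_{v\ne0}Q_t(v)=\Gamma_p(t).\tag{B.1}$$

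If $\|v\|_\infty=1$, then $S_t\ge S_2\ge1$ and $S_{2t-2}\le p$. By scale invariance, $Q_t\ge1/\sqrt p$ everywhere. Since $Q_1(1,\rho,\dots,\rho)\to1/\sqrt p$ as $\rho\to0$, (B.1) holds for $t=1$ and $\Gamma_p(1)=1/\sqrt p$. For $t=2$, both sides equal $1$.

Let $1<t<2$. Then $Q_t$ is continuous on the unit sphere and has a nonnegative minimizer $v$. Differentiating $\log Q_t$ in a positive entry $v_c$ shows that $Y=v_c^{t-2}$ solves

$$\frac{tY}{S_t}=\frac1{S_2}+\frac{(t-1)Y^2}{S_{2t-2}}.$$

So the positive entries take at most two values. They take exactly two, because $Q_t\le1$ with equality precisely when all positive entries coincide. After scaling, $j\ge1$ entries equal $1$, $l\ge1$ entries equal some $\rho\in(0,1)$, and the others vanish. With $\xi:=l\rho^2/j$ and $W:=\rho^{t-2}>1$,

$$Q_t^2=\frac{(1+\xi W)^2}{(1+\xi)(1+\xi W^2)},\qquad\frac{\partial\log Q_t^2}{\partial W}=\frac{2\xi(1-W)}{(1+\xi W)(1+\xi W^2)}<0.\tag{B.2}$$

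If $l/j<p-1$, choose $\rho'<\rho$ with $(p-1)\rho'^2=\xi$. The vector $(1,\rho',\dots,\rho')$ has the same $\xi$ and a larger $W$, which contradicts minimality. Hence $j=1$ and $l=p-1$. This proves (B.1) and attainment.

For fixed $\rho$, decreasing $t$ increases $W$. Thus (B.2) and attainment show that $\Gamma_p$ is strictly increasing. It is continuous on $(1,2]$ by (B.1) and joint continuity of $Q_t(v)$ on the sphere. As an infimum of continuous functions it is upper semicontinuous, and $\Gamma_p\ge\Gamma_p(1)$, so it is also continuous at $1$.

To prove (10) for $v\ne0$, let $Y$ be a random variable equal to $|v_c|^{t-2}$ with probability $v_c^2/\|v\|^2$. Put $Y_a:=\min\{Y,a\}$. The squared cosine of the angle between $v$ and $\phi_{t,\tau}(v)$ is $F(a):=(\mathbb EY_a)^2/\mathbb EY_a^2$, evaluated at $a=\tau^{t-2}$. The function $F$ is continuous, and except at finitely many points,

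$$(\log F)'(a)=2\,\mathbb P(Y>a)\Big(\frac1{\mathbb EY_a}-\frac a{\mathbb EY_a^2}\Big)\le0,$$

because $Y_a^2\le aY_a$. For large $a$ we have $F(a)=Q_t(v)^2$. Hence $F(a)\ge Q_t(v)^2$ for all $a>0$, and (B.1) gives (10). □

## Appendix C. Proof of Theorem 1

**Proof.** We use Lemma 1(i) without the capacity bound $|w_{ij,c}|\le2$. The other conditions are homogeneous, so after dividing by $h$ we may assume $\|s_i\|_\infty\le1$. At most $b$ of the $s_i$ are nonzero.

For every nondecreasing $\phi$, (8) gives

$$\sum_i\sum_{j\in\mathcal R_i}\langle w_{ij},\phi(\delta_i)\rangle=\sum_{(i,j)\in\mathcal E}\langle w_{ij},\phi(\delta_i)-\phi(\delta_j)\rangle\ge0.\tag{C.1}$$

By (6), it follows that $\sum_i\langle g_i,\phi(\delta_i)\rangle\le\sum_i\langle s_i,\phi(\delta_i)\rangle$. Taking $\phi(a)=a$ and using (7) gives $(1-\theta)\|\delta\|^2\le\sqrt{pb}\,\|\delta\|$, so

$$\sum_i\|\delta_i\|^2\le Cb.\tag{C.2}$$

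Next take $\phi=\phi_{t,\tau}$, which is nondecreasing and satisfies $|\phi(a)|\le1+|a|$. Then $\sum_i\langle s_i,\phi(\delta_i)\rangle\le pb+\sqrt{pb}\,\|\delta\|\le Cb$. By (7), uniformly in $t$ and $\tau$,

$$\sum_iJ_{t,\tau}(\delta_i)\le Cb,\qquad J_{t,\tau}(v):=\langle v,\phi_{t,\tau}(v)\rangle-\theta\|v\|\,\|\phi_{t,\tau}(v)\|.\tag{C.3}$$

Setting $t=1$, using $\|\phi_{1,\tau}(v)\|\le\sqrt p$ and letting $\tau\to0$, we obtain

$$\sum_i\big(\|\delta_i\|_1-\theta\sqrt p\,\|\delta_i\|\big)\le Cb.\tag{C.4}$$

*Case $\kappa<\kappa_p$.* Here $\theta\sqrt p<1$, and (C.4) gives $(1-\theta\sqrt p)D\le Cb$.

*Case $\kappa>\kappa_p$.* By Lemma 2, $J_{q,\tau}\ge0$. If $\|v\|\le\tau$, then $J_{q,\tau}(v)=(1-\theta)\tau^{q-2}\|v\|^2$. By (C.3), the agents with $\tau/2<\|\delta_i\|\le\tau$ therefore contribute at most $Cb\tau^{1-q}$ to $D$. Summing over $\tau=2^l\tau_0$ for $l\ge1$ gives

$$D\le r\tau_0+Cb\tau_0^{1-q}.$$

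Choosing $\tau_0=(b/r)^{1/q}$ proves the claim.

*Case $\kappa=\kappa_p$.* Let $a_i:=\|\delta_i\|_\infty$ and $\sigma_i:=\|\delta_i\|_1-a_i$. It suffices to bound $\sum_ia_i$. From $\|\delta_i\|^2\le a_i^2+a_i\sigma_i$ we get $\|\delta_i\|\le a_i+\sigma_i/2$. Since $\theta\sqrt p=1$, (C.4) implies $\sum_i\sigma_i\le Cb$.

Put $n:=r/b$ and $\eta:=1/(4\sqrt{\log(16n)})\le1/4$. Three groups of agents are easy to bound:

- Those with $a_i\le1/n$ contribute at most $b$.
- Those with $a_i\ge1$ contribute at most $Cb$, by (C.2).
- Those with $\sigma_i>\eta a_i$ contribute at most $Cb/\eta\le Cb\Psi(n)$.

Let $\mathcal S$ be the set of remaining agents. For $i\in\mathcal S$ and $2\eta a_i\le\tau\le a_i$,

$$\langle\delta_i,\phi_{1,\tau}(\delta_i)\rangle\ge a_i,\qquad\|\phi_{1,\tau}(\delta_i)\|^2\le1+\frac{\sigma_i^2}{\tau^2}\le\frac54,\qquad\|\delta_i\|^2\le a_i^2+\sigma_i^2\le\frac{17}{16}a_i^2.$$

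As $\theta^2=1/p\le1/2$, we obtain $J_{1,\tau}(\delta_i)\ge(1-\sqrt{85/128})a_i\ge a_i/6$. For all other pairs $(i,\tau)$, Lemma 2 gives $J_{1,\tau}(\delta_i)\ge0$. Integrating (C.3) against $d\tau/\tau$ over $[2\eta/n,1]$ yields

$$\frac16\log\frac1{2\eta}\ \sum_{i\in\mathcal S}a_i\le Cb\log\frac n{2\eta}.$$

Since $\log\frac1{2\eta}\ge\frac12\log\log(16n)$, we conclude that $\sum_{i\in\mathcal S}a_i\le Cb\Psi(n)$. □

## Appendix D. Proof of Theorem 2

**Proof.** By Lemma 1(ii), it suffices to construct solutions of (6)–(8) with $\|\delta_i\|_\infty\le1$. For each integer $n\ge1$, we build a connected network with at most $n$ agents and $D\ge\Psi(n)/C$. One agent, the *root*, has $s=\mathbf 1$ and degree at most $p$. All others have $s=0$ and degree at most $2p$.

Given such networks, take $b$ copies with $n=\lfloor r/b\rfloor$ and join their roots in a path. Prolong this path by agents with $\delta=g=0$ until there are $r$ agents. The new edges carry no flow. Since $p+2\le2p$ and $\Psi(r/b)\le C\Psi(n)$, the theorem follows.

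If $\kappa<\kappa_p$, or if $n$ is bounded by a constant, a root alone with $\delta=g=\mathbf 1$ suffices. In the other cases we use two further kinds of agents.

A *sink* has $g=\delta$, so it satisfies (7). For $\rho\in(0,1)$ and $A,B\in(0,1]$, put

$$v^c:=e_c+\rho(\mathbf 1-e_c),\qquad\hat g^c:=Ae_c-B(\mathbf 1-e_c).$$

An *amplifier* of type $c$ and height $a$ has $\delta=av^c$ and $g=a\hat g^c$. It absorbs $aA$ in coordinate $c$ and emits $aB$ in each other coordinate. It satisfies (7) provided that

$$\|\hat g^1-v^1\|\le\theta\|v^1\|.\tag{D.1}$$

*Layered construction, for $\kappa>\kappa_p$.* Let $\rho$ attain (9) at $t=q$. Define

$$y:=(1,\rho^{q-1},\dots,\rho^{q-1}),\qquad\omega:=\theta\|v^1\|/\|y\|\in(0,1),\qquad\hat g^1:=v^1-\omega y.$$

Then (D.1) holds, $A=1-\omega$, and $B=\omega\rho^{q-1}-\rho<1$. The equation $\Gamma_p(q)=\theta$ says that $\langle\hat g^1,y\rangle=0$. Hence $B>0$ and

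$$(p-1)B=K\rho A,\qquad K:=\rho^{-q}>1.\tag{D.2}$$

Let $n_0:=\lceil2/(K-1)\rceil$, $n_{l+1}:=\lfloor Kn_l\rfloor$ and $a_l:=\rho^l/(n_0+1)$. From $n_{l+1}-\frac1{K-1}\ge K\big(n_l-\frac1{K-1}\big)$ we get $n_0K^l/2\le n_l\le n_0K^l$. For $l=0,\dots,T$ and each type $c$, layer $l$ contains a path of $n_l$ amplifiers of type $c$ and height $a_l$.

The root has $\delta=g=(1-n_0a_0A)\mathbf 1$, whose entries are at least $a_0$. Join it to the first agent of each path in layer $0$. It sends $n_0a_0A<1$ in coordinate $c$ into the path of type $c$, where each agent absorbs its share and passes on the rest.

Now fix $l<T$ and a coordinate $c$. Call the $(p-1)n_l$ amplifiers in layer $l$ whose type is not $c$ the *suppliers*. Each has $c$th displacement $a_{l+1}$ and emits $a_lB$ in coordinate $c$. By (D.2), they emit $Kn_la_{l+1}A$ in total. The path of type $c$ in layer $l+1$ has the same $c$th displacement, and absorbs all of this except a remainder $\zeta\in[0,a_{l+1}A)$. Append to that path a sink with $\delta=\zeta e_c$.

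To route the flow, partition $[0,Kn_la_{l+1}A)$ into half-open intervals in two ways. The first partition has one interval of length $a_lB$ per supplier. The second has one interval per agent of the path, in path order, whose length is the amount that agent absorbs. Join each supplier to the agent whose interval contains the left endpoint of the supplier's interval. From there, send its flow forward along the path according to the overlaps of the intervals.

Each edge used carries at most $a_lB\le1$, in coordinate $c$ only. The flow runs between equal $c$th displacements or down into the sink, so (8) holds. By (D.2), $a_{l+1}A<(p-1)a_lB$, so each agent is joined to at most $p-1$ suppliers. Its degree is thus at most $2+(p-1)+(p-1)=2p$.

Finally, let $N:=\lceil1/\rho\rceil$. To each amplifier of type $c$ in layer $T$, attach a path of $N$ sinks with $\delta=a_TB(\mathbf 1-e_c)/N$. These absorb what it emits, and (8) holds because $B/N\le\rho$.

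Now (6) holds at every agent. The network has at most $CK^T$ agents, and

$$D\ge n_Ta_T\ge\tfrac14(K\rho)^T=\tfrac14K^{T(1-1/q)}.$$

Taking the largest $T$ with $CK^T\le n$ gives the claim.

*Line construction, for $\kappa\ge\kappa_p$.* Fix an integer $T\ge1$ and take $\hat g^c:=v^c-\omega\mathbf 1$, so that $A=1-\omega$ and $B=\omega-\rho$. Condition (D.1) holds if $\omega\sqrt p\le\theta$. With $\gamma:=(p-1)B/A$, choose the parameters as follows.

- If $\kappa=\kappa_p$, let $\omega=1/p$ and $\rho=1/(4pT)$. Then $\gamma=1-1/(4T)$.
- If $\kappa>\kappa_p$, let $\omega=(1+(p-1)\rho)/p$, where $\rho\le1/2$ is independent of $T$ and small enough that $\omega\sqrt p\le\theta$. Then $\gamma=1$.

In both cases $A\ge1/4$, $0<B<1$ and $3/4\le\gamma^T\le1$. Put $a_l:=\rho^l/(4p)$.

The root is the first agent of the line. It has $\delta=g=(1-\frac1{2p})\mathbf 1$ and passes on the flow $w^0:=\mathbf 1/(2p)$. For $l=0,\dots,T-1$, let $c$ index a largest entry of $w^l$. Append $n_l:=\lfloor w_c^l/(a_lA)\rfloor$ amplifiers of type $c$ and height $a_l$. The flow that leaves them is $w^{l+1}:=w^l-n_la_l\hat g^c$.

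All flows along the line are nonnegative, and their $\ell_1$ norms do not increase from the initial value $1/2$. Moreover,

$$\|w^{l+1}\|_1=\|w^l\|_1-(1-\gamma)n_la_lA\ge\gamma\|w^l\|_1.$$

Thus $\|w^l\|_1\ge3/8$ and $w_c^l\ge3/(8p)>a_l$. It follows that $1\le n_l\le2/a_l$ and $n_la_l\ge w_c^l/2\ge1/(8p)$. End the line with $N:=\lceil1/a_T\rceil$ sinks, each with $\delta=w^T/N$.

The displacements of an amplifier of height $a_l$ lie in $[a_{l+1},a_l]$, and those of the sinks are at most $a_T$. So every coordinate of $\delta$ is nonincreasing along the line, and (6)–(8) hold. We obtain a line with

$$\text{at most }16p\rho^{-T}\text{ agents}\qquad\text{and}\qquad D\ge\frac T{8p}.\tag{D.3}$$

If $\kappa=\kappa_p$, the largest $T$ with $16p(4pT)^T\le n$ is at least $\Psi(n)/C$ for large $n$. This settles the last case. □

## Appendix E. Proof of Theorem 3

**Proof.** Let $E_d$ be the left-hand side of (11), and suppose that $E_d>0$. Take the inner product of (6) with $\delta_i$ and sum over $d<i\le r-d$. In this range $s_i=0$, and the internal edges contribute nonnegative terms by (8). Each of the two boundary flows has norm at most $2\sqrt p$. Hence

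$$(1-\theta)E_d\le2\sqrt p\,\big(\|\delta_{d+1}\|+\|\delta_{r-d}\|\big)\le4\sqrt p\,\sqrt{E_d-E_{d+1}}.$$

With $C_0:=16p/(1-\theta)^2$, this reads $E_d^2\le C_0(E_d-E_{d+1})$. In particular $E_1\le C_0$. Whenever $E_{d+1}>0$,

$$\frac1{E_{d+1}}-\frac1{E_d}\ge\frac{E_d-E_{d+1}}{E_d^2}\ge\frac1{C_0}.$$

Therefore $E_d\le C_0/d$, which is (11) in the units (5).

At most $2d$ agents are counted in $E_d$ but not in $E_{2d}$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{2C_0}$ to $D$. Summing over $d=1,2,4,\dots$ and bounding the two end agents by (C.2) gives $D\le C\log r$. For $\kappa\le\kappa_p$, Theorem 1 with $b=2$ gives $D\le C\Psi(r)$.

For the lower bounds, use a root alone if $\kappa<\kappa_p$ or $r$ is bounded, and the line (D.3) otherwise. Pad its far end with agents having $\delta=g=0$, and apply Lemma 1(ii). If $\kappa=\kappa_p$, we can take $T\ge\Psi(r)/C$. If $\kappa>\kappa_p$, then $\rho$ is fixed and we can take $T\ge(\log r)/C$. □

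## Appendix F. Proof of Theorem 4

**Proof.** In the units (5) we have $\alpha\le1$. Let $u_{ij}^{k\circ}$ be the subgradients in (A.1) for $x^{k\circ}$, and define

$$\delta_i^k:=x_i^{k-1}-x_i^{k\circ},\quad g_i^k:=\nabla f_i^k(x_i^{k-1})-\nabla f_i^k(x_i^{k\circ}),\quad w_{ij}^k:=\mathrm{sign}(x_i^{k-1}-x_j^{k-1})-u_{ij}^{k\circ}.$$

As in Appendix A, these satisfy (7) and (8). The update (3) becomes

$$\delta_i^{k+1}=\delta_i^k-\alpha d_i^k,\qquad d_i^k:=g_i^k+\sum_{j\in\mathcal R_i}w_{ij}^k-s_i^k,$$

where

$$s_i^k:=-\sum_{j\in\mathcal M_i}\mathrm{sign}(x_i^{k-1}-z_j^{k-1})-\frac{x_i^{(k+1)\circ}-x_i^{k\circ}}\alpha,\qquad\|s_i^k\|_\infty\le\beta_i:=|\mathcal M_i|+\frac\Theta\alpha.$$

Let $G:=\big(\frac1r\sum_i(2|\mathcal N_i|+\Theta/\alpha)^2\big)^{1/2}$. By (7) and (8),

$$\|\delta^{k+1}\|\le\big(1-\alpha(1-\theta)\big)\|\delta^k\|+\alpha\sqrt{pr}\,G.$$

Hence $\limsup_k\|\delta^k\|\le\sqrt{pr}\,G/(1-\theta)$, and consequently

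$$\limsup_{k\to\infty}\|d^k\|^2\le CrG^2.\tag{F.1}$$

Set $\tau:=\sqrt\alpha\,G$, $\phi:=\phi_{t,\tau}$, $\Phi(a):=\int_0^a\phi$ and $\nu:=\frac12(1-\theta/\Gamma_p(t))>0$. The function $\phi$ is Lipschitz with constant $\tau^{t-2}$. For all real $a$ and $y$,

$$\Phi(a)\le a\phi(a),\qquad|a|^t\le\tau^t+2\Phi(a),\qquad|y\phi(a)|\le\nu a\phi(a)+\nu^{1-t}|y|^t.\tag{F.2}$$

The first inequality follows from monotonicity of $\phi$. The second follows from $\Phi(a)=\tau^t/2+(|a|^t-\tau^t)/t$ for $|a|\ge\tau$. The third is clear if $|y|\le\nu|a|$, and otherwise follows from $|\phi(a)|\le(|y|/\nu)^{t-1}$.

By (7) and (10), $\langle g_i^k,\phi(\delta_i^k)\rangle\ge2\nu\langle\delta_i^k,\phi(\delta_i^k)\rangle$. Let $V^k:=\sum_{i,c}\Phi(\delta_{i,c}^k)$. Using (C.1) and (F.2), we obtain

$$\begin{aligned}V^{k+1}&\le V^k-\alpha\sum_i\langle d_i^k,\phi(\delta_i^k)\rangle+\tfrac12\alpha^2\tau^{t-2}\|d^k\|^2\\&\le(1-\alpha\nu)V^k+\alpha p\nu^{1-t}\sum_i\beta_i^t+\tfrac12\alpha^2\tau^{t-2}\|d^k\|^2.\end{aligned}$$

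Since $\alpha\tau^{t-2}G^2=\tau^t$, (F.1) yields

$$\limsup_{k\to\infty}\frac{V^k}r\le C_t\Big(\frac1r\sum_i\beta_i^t+\tau^t\Big).$$

By $\|v\|\le\|v\|_t$, Jensen's inequality and (F.2),

$$\frac1r\sum_i\|\delta_i^k\|\le\Big(p\tau^t+\frac{2V^k}r\Big)^{1/t}.$$

Also, $\|x_i^k-x_i^{k\circ}\|\le\|\delta_i^{k+1}\|+\Theta$. Applying Minkowski's inequality to the sums defining $\beta_i$ and $G$, using $\alpha\le1$ and restoring the units gives (12).

For the last statement, keep the costs and the faulty value of Theorem 2, with $b=1$, constant in time. Assumption 3 then holds for every $\Theta>0$. For $\alpha<1/(\mu+L)$, the estimate [1, (D.9)] states that

$$\|x^k-x^*\|^2\le\Big(1-\frac{2\alpha\mu L}{\mu+L}\Big)\|x^{k-1}-x^*\|^2+8\alpha^2\lambda^2p\sum_i|\mathcal N_i|^2.$$

So $\limsup_k\|x^k-x^*\|\to0$ as $\alpha\to0$. If (12) held, letting $\Theta\to0$ and then $\alpha\to0$ would give $D\le C_t(\lambda/\mu)r^{1-1/t}$. In both stated cases this contradicts Theorem 2 for large $r$. □
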